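# Continuous Portfolio Execution Rules and the Cost of Stability under Asymmetric Price Impact

Claude

*Autonomous unpublished manuscript*

**Abstract**

Moazeni, Coleman and Li showed that the optimal strategy for liquidating $m$ assets in $N$ periods is locally Lipschitz in the matrices of a linear price impact model, provided that the problem is strictly convex. Asymmetric permanent impact can destroy convexity, although an optimal sell-only strategy still exists. We ask whether stability can then be retained by accepting a suboptimal strategy, and prove lower bounds for arbitrary deterministic rules that map impact matrices to strategies. Let $m,N\ge3$, fix a positive definite symmetric part of the combined impact matrix, and let $\rho$ be the relative size of its antisymmetric part. For a risk-neutral investor, convexity ends at $\rho=\tan(\pi/N)$, and beyond this level the optimum always beats the naive strategy of equal trades. We show that a continuous rule can beat the naive strategy at every asymmetry of size $\rho$ if and only if $N\ge 2m-2$ and $\arctan\rho$ exceeds the $(m-2)$th positive root of $\tan N\theta=N\tan\theta$. Even then, it cannot guarantee more than a share $1/(m-1)$ of the optimal saving. For long horizons, this share is sharp for asymmetries of rank two and has the right order in general. Finally, for unit holdings, identity symmetric part, and either zero risk aversion or a well-conditioned covariance matrix, we determine the asymptotic minimax regret of sell-only rules whose jumps reschedule at most a fixed fraction $\omega<1$ of each holding. Over asymmetries of size at most $\rho$, it is $(1-\omega^2)(\rho m/\pi)\log M$ for a large effective dimension $M$, which equals $\min\{m,N,\rho N\}$ in the risk-neutral case.

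**Keywords:** price impact, execution cost problem, sensitivity analysis, continuous selection, Borsuk–Ulam theorem

## 1 Introduction

An investor who liquidates large positions pays for moving their prices. In the model of Almgren and Chriss (2000), this cost is described by a temporary impact matrix $H$ and a permanent impact matrix $\Gamma$. Both must be estimated, so one would like the trading schedule to change little when the estimates change little.

Moazeni et al. (2008) studied this question for the optimal schedule. They showed that it depends on the two matrices only through the combined impact matrix $\Theta=\frac1\tau(H+H^T)-\Gamma$, where $\tau$ is the length of a period. When $\Theta$ is symmetric positive definite, the *naive strategy* of equal trades minimizes the expected cost. In general, the optimal strategy is locally Lipschitz in $\Theta$ as long as the Hessian of the objective remains positive definite. They also report that small perturbations can make the Hessian indefinite, especially with many assets, and they exclude such perturbations from their analysis.

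The excluded case deserves attention. Asymmetric permanent impact permits profitable round trips over long horizons (Huberman and Stanzl (2004)), and is therefore often ruled out by assumption, e.g., see Ackermann et al. (2025). However, Schneider and Lillo (2019) found significant asymmetry in the cross-impact of sovereign bonds, with the bid–ask spread preventing simple arbitrage. An investor who only sells makes no round trips, pays a constant spread equally under every schedule, and always has an optimal strategy.

It is not surprising that the exact minimizer of a nonconvex problem can jump. The natural remedy is to give up some optimality by shrinking the estimate, regularizing, or optimizing robustly, in the spirit of Moazeni et al. (2013). Since the feasible set is convex, one can also interpolate between competing schedules. To cover all deterministic remedies at once, we consider an arbitrary *execution rule*, i.e., a map from the impact data to a strategy. We evaluate the strategy in the model that was supplied to the rule, so our lower bounds apply even when the estimate is correct.

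We take $m,N\ge3$ and fix a positive definite symmetric part of $\Theta$. Our first result concerns a risk-neutral investor and the modest goal of improving on the naive strategy. We find the exact level of asymmetry above which a continuous rule can guarantee an improvement. It is more than $m-2$ times the level at which convexity is lost, and it is infinite when $N<2m-2$.

We then quantify the improvement, again for a risk-neutral investor. For every continuous rule, there is an impact matrix at which the rule saves at most $1/(m-1)$ times as much as a mere reordering of its own trade lists. For long horizons, we construct continuous rules that approach this share of the optimal saving for asymmetries of rank two, and the share $1/(4m+4)$ for arbitrary rank.

Our last result allows risk aversion and discontinuous rules, for unit holdings and identity symmetric part. With many assets, a long effective horizon and a well-conditioned covariance matrix, no continuous sell-only rule has an asymptotically smaller worst-case regret than a fixed schedule. Allowing jumps that reschedule a fraction $\omega$ of each holding removes, to leading order, exactly a fraction $\omega^2$ of this regret.

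To our knowledge, lower bounds of this kind have not been obtained for portfolio execution. Topological limits on algorithms are familiar elsewhere, e.g., see Smale (1987) and DeVore et al. (1989). Kumabe and Yoshida (2023) show that deterministic approximation algorithms for shortest paths cannot be Lipschitz, using the discreteness of the feasible set. The closest obstruction to ours is that of Dym et al. (2024), who show that planar point clouds have no continuous canonical orientation. One of our rules uses their idea of weighting several reference points. We also borrow the equivariant dimension count of Fadell and Rabinowitz (1978), the configuration space of Alon (1987), and the idea of measuring the discontinuity forced by a Borsuk–Ulam theorem from Dubins and Schwarz (1981). The logarithm in our regret formula comes from triangular truncation (Kwapień and Pełczyński (1970), Angelos et al. (1992)), whose role in ordering problems appears in Charikar et al. (2007).

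The model and the tools are presented in §2. The threshold is derived in §3, the share of the saving in §4, and the trade-off between sensitivity and regret in §5. We conclude in §6.

We write $i=\sqrt{-1}$, $\mathbf 1$ for a vector of ones, $e_k$ for a coordinate vector, and $z^*$ for the conjugate transpose of $z$. The Euclidean and spectral norms are denoted by $\|\cdot\|_2$, and the Frobenius norm by $\|\cdot\|_F$. The square matrix $J$, whose size is clear from the context, has entries $J_{kl}=\operatorname{sign}(l-k)$. We set $P=I_N-\frac1N\mathbf 1\mathbf 1^T$ and $t_+=\max\{t,0\}$. Logarithms are natural.

## 2 The Execution Cost Problem and Execution Rules

Let $m,N\ge3$, and let the initial holding $\bar S\in\mathbb R^m$ have positive entries. A *strategy* is a real matrix $X=[n_1,\dots,n_N]$ with $X\mathbf 1=\bar S$. Here $n_k$ is the list of trades in period $k$, and $x_k=\sum_{l>k}n_l$ is the remaining position. A strategy is *sell-only* if $X\ge0$, which is the no short selling constraint of Moazeni et al. (2008). The naive strategy is $\bar S\mathbf 1^T/N$.

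With covariance matrix $C\succeq0$ and risk aversion parameter $\mu\ge0$, the objective is

$$\sum_k x_k^T\Gamma n_k+\frac1\tau\sum_k n_k^THn_k+\mu\tau\sum_k x_k^TCx_k. \tag{1}$$

Define $A=\frac12(\Theta+\Theta^T)$ and $K=\frac12(\Gamma-\Gamma^T)$. The symmetric part of $\Gamma$ contributes $\frac12\bar S^T\Gamma\bar S-\frac12\sum_kn_k^T\Gamma n_k$ to the first sum. Hence (1) equals the constant $\frac12\bar S^T\Gamma\bar S$ plus $\Phi_K(X)=Q(X)-F_K(X)$, where

$$Q(X)=\frac12\sum_kn_k^TAn_k+\mu\tau\sum_kx_k^TCx_k,\qquad F_K(X)=\sum_{k<l}n_k^TKn_l=\sum_{a<b}K_{ab}(XJX^T)_{ab}. \tag{2}$$

Throughout, $A\succ0$ is fixed and the antisymmetric matrix $K$ varies. Every pair $(A,K)$ arises from a model with $H\succ0$ and positive entries in $\Gamma$: take $\Gamma=K+t\mathbf 1\mathbf 1^T$ and $H=\frac\tau2(A+t\mathbf 1\mathbf 1^T)$ with $t$ large. We measure the asymmetry by

$$|K|=\|\hat K\|_2,\qquad \hat K=A^{-1/2}KA^{-1/2}.$$

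An *execution rule* is a map $K\mapsto X(K)$ from a set of antisymmetric matrices to strategies. It may depend in any way on the fixed data. It is sell-only if all its values are.

**Lemma 2.1.** *The function $F_K$, defined by (2) for any number of columns, has the following properties.*

*(a) It is unchanged when a column is split into consecutive nonnegative multiples of itself with the same sum.*

*(b) If $X$ consists of consecutive blocks $X_r$ with totals $y_r=X_r\mathbf 1$, then $F_K(X)=\sum_rF_K(X_r)+\sum_{r<r'}y_r^TKy_{r'}$. The last sum vanishes if the $y_r$ are parallel.*

*(c) If $X$ is sell-only, then $F_K(X)\le\max_\Pi F_K(\operatorname{diag}(\bar S)\Pi)\le\sum_{a<b}|K_{ab}|\bar S_a\bar S_b$, where $\Pi$ ranges over the $m\times m$ permutation matrices.*

*Proof.* Parts (a) and (b) follow from $v^TKv=0$. For (c), assign each asset $a$ independently to period $k$ with probability $X_{ak}/\bar S_a$. Order the assets by period, breaking ties uniformly at random. By (2), selling the assets one at a time in this order gives the expected value $F_K(X)$. The last inequality also follows from (2). □

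For $\mu=0$, the *saving* of $X$ relative to the naive strategy is

$$s_K(X)=\Phi_K(\bar S\mathbf 1^T/N)-\Phi_K(X)=F_K(X)-\tfrac12\|A^{1/2}XP\|_F^2. \tag{3}$$

Let $s^*(K)$ be its maximum over sell-only strategies.

To diagonalize the saving, define

$$\mathcal Z=\{z\in\mathbb C^m:\ \|z\|_2=1,\ z^Tz=0\},\qquad B_\lambda=-i\lambda J-P.$$

The matrix $B_\lambda$ is Hermitian. By the spectral theorem, $\hat K=\sum_ji\lambda_j(z_jz_j^*-\bar z_jz_j^T)$, where $\lambda_j>0$ and the vectors $z_j,\bar z_j$ are orthonormal. In particular, $z_j\in\mathcal Z$. Let $\Pi_0$ be the orthogonal projection onto $\ker\hat K$, and put $\zeta^{(j)}=X^TA^{1/2}z_j$. Substitution in (2) and (3) gives

$$F_K(X)=\sum_j\lambda_j\,\zeta^{(j)*}(-iJ)\zeta^{(j)},\qquad s_K(X)=\sum_j\zeta^{(j)*}B_{\lambda_j}\zeta^{(j)}-\tfrac12\|\Pi_0A^{1/2}XP\|_F^2. \tag{4}$$

For $v=(e^{ik\alpha})_{k=1}^N$ with $0<\alpha<2\pi$, summing geometric series shows that

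$$-iJv=\cot(\alpha/2)\,v+\frac{ie^{i\alpha}(1+e^{iN\alpha})}{1-e^{i\alpha}}\,\mathbf 1. \tag{5}$$

Thus $-iJ$ has the eigenvalues $\cot\frac{(2j-1)\pi}{2N}$, $1\le j\le N$, with orthonormal eigenvectors whose entries have modulus $N^{-1/2}$. Its compression to $\mathbf 1^\perp$ has the eigenvalues $\cot\frac{j\pi}N$, $1\le j\le N-1$. This locates the boundary of convexity, by a calculation of the discrete Wirtinger type (Fan et al. (1955)).

**Proposition 2.1.** *Let $\mu=0$. The objective is strictly convex on the set of strategies if and only if $|K|<\tan(\pi/N)$. If $|K|>\tan(\pi/N)$, then $s^*(K)>0$.*

*Proof.* In directions $U$ with $U\mathbf 1=0$, the vectors $U^TA^{1/2}z_j$ range independently over $\mathbf 1^\perp$. The largest eigenvalue of the compression of $B_\lambda$ to this space is $\lambda\cot(\pi/N)-1$, so (4) gives the first claim. If $|K|>\tan(\pi/N)$, the objective has a direction of negative curvature. The naive strategy is a relative interior point of the sell-only set, so it is not a minimizer. □

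We use one result from topology. It is due to Dold (1983); see also §6.2 of Matoušek (2003).

**Theorem 2.1 (Dold).** *Let $p$ be prime, and let $\mathbb Z_p$ act on a $(d-1)$-connected space $\Omega$. Let it also act orthogonally on $\mathbb R^d$ with no nonzero fixed vector. Then every continuous equivariant map $\Omega\to\mathbb R^d$ has a zero.*

**Corollary 2.1.** *Every continuous $f:\mathcal Z\to\mathbb C^{m-2}$ satisfying $f(e^{i\alpha}z)=e^{i\alpha}f(z)$ for all real $\alpha$ has a zero.*

*Proof.* Extend $f$ continuously to the unit sphere of $\mathbb C^m$. By averaging over the cube roots of unity $w$, we may assume that the extension satisfies $f(wz)=wf(z)$. The map $z\mapsto(f(z),z^Tz)\in\mathbb C^{m-1}$ is equivariant when $w$ acts on the target by $(u,t)\mapsto(wu,w^2t)$. This action has no nonzero fixed vector, and the sphere is $(2m-2)$-connected. Theorem 2.1 gives a zero, which lies in $\mathcal Z$. □

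For $\rho>0$, let $\mathcal R_\rho$ be the set of antisymmetric matrices of rank two with $|K|=\rho$. Its elements are

$$K_z=i\rho A^{1/2}(zz^*-\bar zz^T)A^{1/2},\qquad z\in\mathcal Z.$$

The matrix $K_z$ determines $z$ exactly up to a phase. Continuous functions on $\mathcal R_\rho$ are therefore the same as continuous phase-invariant functions on $\mathcal Z$. In particular, every continuous rule on $\mathcal R_\rho$ gives a continuous map

$$\zeta(z)=X(K_z)^TA^{1/2}z\in\mathbb C^N,\qquad \zeta(e^{i\alpha}z)=e^{i\alpha}\zeta(z). \tag{6}$$

## 3 The Threshold for Improving on the Naive Strategy

By (4), a positive saving requires a trading profile on which $B_\lambda$ is positive. We first count such profiles.

**Lemma 3.1.** *The equation $\tan N\theta=N\tan\theta$ has exactly $\lfloor N/2\rfloor-1$ roots $\theta_1<\theta_2<\cdots$ in $(0,\pi/2)$, and $j\pi/N<\theta_j<(j+\frac12)\pi/N$. For $\lambda>0$, the number of positive eigenvalues of $B_\lambda$ is*

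$$\nu(\lambda)=1+\#\{j:\ \tan\theta_j<\lambda\}.$$

*Proof.* An $N\times N$ matrix with $x$ on the diagonal, $a$ above it and $b\ne a$ below it has determinant $[a(x-b)^N-b(x-a)^N]/(a-b)$. With $\lambda=\tan\theta$, this gives

$$\det(-B_\lambda)=\frac1{\cos^N\theta}\Big(\cos N\theta-\frac{\sin N\theta}{N\tan\theta}\Big)=-\frac{\sin^2\theta}{N\cos^N\theta}\,U_{N-1}'(\cos\theta),$$

where $U_{N-1}(\cos\theta)=\sin N\theta/\sin\theta$ is the Chebyshev polynomial of the second kind. The $N-2$ zeros of $U'_{N-1}$ are simple, symmetric about the origin, and interlace the numbers $\cos(j\pi/N)$. Together with $\tan N\theta_j>0$, this proves the claims about the roots.

The eigenvalues of $B_\lambda/\lambda=-iJ-P/\lambda$ are continuous and nondecreasing in $\lambda$. Hence $\nu$ is nondecreasing and left-continuous. It can change only at the points $\tan\theta_j$, and by at most one at each, since the zeros of the determinant are simple. For small $\lambda$ we have $\nu\le1$, because $-P$ has $N-1$ negative eigenvalues. For large $\lambda$ we have $\nu\ge\lfloor N/2\rfloor$ by (5). Therefore $\nu$ starts at one and increases at every $\tan\theta_j$. □

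Define

$$\rho^*=\begin{cases}\tan\theta_{m-2},&N\ge2m-2,\\ +\infty,&N<2m-2.\end{cases}$$

By Lemma 3.1, $\nu(\rho)\ge m-1$ if and only if $\rho>\rho^*$.

**Theorem 3.1.** *Let $\mu=0$ and $\rho>0$.*

*(a) If $\rho\le\rho^*$, then every continuous rule on $\mathcal R_\rho$, sell-only or not, has $s_K(X(K))\le0$ for some $K\in\mathcal R_\rho$.*

*(b) If $\rho>\rho^*$, then there is a Lipschitz sell-only rule, defined for all antisymmetric $K$, such that $s_K(X(K))\ge0$ for every $K$, and $s_K(X(K))>0$ whenever $|K|\ge\rho$.*

*Proof.* (a) The positive spectral subspace of $B_\rho$ has dimension at most $m-2$. By (6) and Corollary 2.1, the projection of $\zeta(z)$ onto this subspace vanishes for some $z$. Then $\zeta(z)^*B_\rho\zeta(z)\le0$, and (4) applies.

(b) Fix $\rho'\in(\rho^*,\rho)$. Put $g=\mathbf 1/N$ and $h=-iJg\ne0$. We have $\mathbf 1^Th=0$ and $B_\lambda g=\lambda h$. Since $h$ is a multiple of a real vector, $h^*Jh=0$. Therefore, for real $t$,

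$$(g+th)^*B_\lambda(g+th)=t(2\lambda-t)\|h\|_2^2. \tag{7}$$

Let $0<\varepsilon\le\rho'$ and $\phi_0=g+\varepsilon h$. The form $B_{\rho'}$ is positive at $\phi_0$ and has at least $m-1$ positive eigenvalues. By Sylvester's law of inertia, $\phi_0$ lies in an $(m-1)$-dimensional subspace $\mathcal V$ on which $B_{\rho'}$ is positive definite. For every $\lambda\ge\rho'$, the form

$$B_\lambda=\frac\lambda{\rho'}B_{\rho'}+\Big(\frac\lambda{\rho'}-1\Big)P$$

is also positive definite on $\mathcal V$. Since $\mathbf 1^T\phi_0=1$, we can complete $\phi_0$ to a basis of $\mathcal V$ by vectors $\phi_1,\dots,\phi_{m-2}$ with $\mathbf 1^T\phi_r=0$ and $\|\phi_r\|_2\le\varepsilon$.

Put $w_0=A^{1/2}\bar S$, and fix real vectors $w_1,\dots,w_{m-2}$ such that $w_0,\dots,w_{m-2}$ are linearly independent. Let $f_0(t)=\min\{t_+/\rho',1\}$ and $f_1(t)=\min\{(t-\rho')_+,1\}$. Applying these functions to the Hermitian matrix $i\hat K$, define the rule by

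$$A^{1/2}X(K)=w_0g^T+2\operatorname{Re}\Big(\varepsilon f_0(i\hat K)w_0h^T+\sum_{r=1}^{m-2}f_1(i\hat K)w_r\phi_r^T\Big).$$

Then $X(K)\mathbf 1=\bar S$. The rule is Lipschitz, because Lipschitz functions of Hermitian matrices are Lipschitz in the Frobenius norm. It differs from the naive strategy by $O(\varepsilon)$ uniformly in $K$, so it is sell-only for small $\varepsilon$.

Since $f_0(0)=f_1(0)=0$, the last term in (4) vanishes. Let $\hat Kz=i\lambda z$ with $\lambda>0$ and $z\in\mathcal Z$. For $f\in\{f_0,f_1\}$ we have $f(i\hat K)^Tz=f(\lambda)z$ and $f(i\hat K)z=0$. Thus the corresponding profile is

$$\zeta=(w_0^Tz)\big(g+\varepsilon f_0(\lambda)h\big)+f_1(\lambda)\sum_{r=1}^{m-2}(w_r^Tz)\phi_r.$$

If $\lambda\le\rho'$, then $f_1(\lambda)=0$ and $\varepsilon f_0(\lambda)\le\lambda$, so $\zeta^*B_\lambda\zeta\ge0$ by (7). If $\lambda>\rho'$, then $\zeta\in\mathcal V$. Moreover $\zeta\ne0$. Otherwise $z$ would be annihilated by $m-1$ independent real vectors, and hence be a multiple of a real vector, contrary to $z\in\mathcal Z$. Thus $\zeta^*B_\lambda\zeta>0$ in this case. Summing in (4) completes the proof. □

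Convexity of the tangent gives $\rho^*>(m-2)\tan(\pi/N)$. There are therefore up to three regimes for sell-only execution. Below $\tan(\pi/N)$, the optimal strategy is itself continuous, by Theorem 3.3 of Moazeni et al. (2008). Between $\tan(\pi/N)$ and $\rho^*$, every instance admits a positive saving, but no continuous rule obtains one on all instances. Above $\rho^*$, a continuous rule can again guarantee a positive saving. Neither threshold depends on $A$ or $\bar S$.

For example, the simulations of Moazeni et al. (2008) use $m=3$ and $N=5$. The equation $\tan5\theta=5\tan\theta$ reduces to $\tan^2\theta=5/3$, so the middle regime runs from $\tan(\pi/5)\approx0.727$ to $\sqrt{5/3}\approx1.291$. With 78 periods, convexity ends at $\rho\approx0.040$, and for 41 or more assets the middle regime never ends.

## 4 The Share of the Saving Available to a Continuous Rule

We next ask how much a continuous rule can save. For asymmetries of rank two, this is a question about plane polygons. For a finite list $\xi=(\xi_1,\dots,\xi_n)$ of complex numbers, define

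$$\xi_0=-\sum_{k=1}^n\xi_k,\qquad \operatorname{area}(\xi)=\frac12\sum_{1\le k<l\le n}\operatorname{Im}(\bar\xi_k\xi_l).$$

This is the signed area of the closed polygon with edges $\xi_0,\xi_1,\dots,\xi_n$. It has the properties (a) and (b) of Lemma 2.1, and (4) gives

$$F_{K_z}(X)=4\rho\,\operatorname{area}(X^TA^{1/2}z). \tag{8}$$

Let $\mathcal P(\xi)$ be the convex polygon, possibly degenerate, obtained by arranging the $n+1$ edges counterclockwise by direction. We translate it so that its Steiner point is the origin. Then it contains the origin and rotates with $\xi$. It also depends continuously on $\xi$, as is seen by passing to subsequences on which the cyclic order of the edges is fixed.

We use two classical facts about its area $|\mathcal P(\xi)|$. First, this area is the maximum of $\operatorname{area}$ over the permutations of $\xi$. Indeed, in a maximizing cyclic order, no exchange of adjacent blocks of edges helps. Hence every three vertices in cyclic order are nonnegatively oriented, and the polygon is convex or degenerate.

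Second, for a convex polygon $\mathcal P$ containing the origin, put $\ell_{\mathcal P}(e)=\max_{u\in\mathcal P}\operatorname{Im}(\bar ue)\ge0$. The mixed area of $\mathcal P(\xi)$ and $\mathcal P$ is $\frac12\sum_{k=0}^n\ell_{\mathcal P}(\xi_k)$, and it equals $|\mathcal P|$ when $\mathcal P=\mathcal P(\xi)$. Minkowski's inequality for mixed areas, e.g., see Schneider (2014), therefore yields

$$|\mathcal P|\operatorname{area}(\xi)\le|\mathcal P|\,|\mathcal P(\xi)|\le\Big(\frac12\sum_{k=0}^n\ell_{\mathcal P}(\xi_k)\Big)^2. \tag{9}$$

**Theorem 4.1.** *Let $\mu=0$ and $\rho>0$. For every continuous rule on $\mathcal R_\rho$, there are $K\in\mathcal R_\rho$ and a strategy $X'$, obtained by permuting the columns of $X(K)$, such that*

$$s_K(X(K))\le\frac{s_K(X')}{m-1}.$$

*In particular, if the rule is sell-only, then $s_K(X(K))\le s^*(K)/(m-1)$.*

*Proof.* Put $q=m-1$. Let $\zeta=\zeta(z)$ be given by (6), and write $\mathcal P=\mathcal P(\zeta)$ and $\ell=\ell_{\mathcal P}$. The numbers $\ell(\zeta_k)$ are continuous and phase-invariant functions of $z$.

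Fix $\varepsilon>0$. Lay intervals of lengths $\ell(\zeta_k)+\varepsilon$, $1\le k\le N$, end to end, and cut their union into $q$ equal parts. Splitting the entries $\zeta_k$ in the same proportions divides $\zeta$ into $q$ consecutive sublists. Their sums $\sigma_r(z)$ are continuous and satisfy $\sigma_r(e^{i\alpha}z)=e^{i\alpha}\sigma_r(z)$. Corollary 2.1, applied to $(\sigma_r-\sigma_q)_{r<q}$, gives a point $z$ at which all these sums are equal.

At this point, $\operatorname{area}(\zeta)$ is the sum of the areas of the sublists. Each sublist has closing edge $\zeta_0/q$, so the sum of $\ell$ over its edges is at most $(2|\mathcal P|+N\varepsilon)/q$. Applying (9) to each sublist gives

$$|\mathcal P|\operatorname{area}(\zeta)\le\frac1q\Big(|\mathcal P|+\frac{N\varepsilon}2\Big)^2.$$

Let $\varepsilon\to0$ along a sequence for which the points $z$ converge. At the limit, $\operatorname{area}(\zeta)\le|\mathcal P|/q$. This also holds when $|\mathcal P|=0$, since $\operatorname{area}(\zeta)\le|\mathcal P|$ always.

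Take $K=K_z$, and permute the columns of $X(K)$ to obtain $X'$ with area $|\mathcal P|$. By (8), $F_K(X(K))\le F_K(X')/q$. The term subtracted in (3) is nonnegative and is the same for both strategies, which proves the claim. □

The constant $m-1$ cannot be increased in Theorem 4.1, and its order remains correct when all ranks are allowed.

**Theorem 4.2.** *Let $\mu=0$, and fix $A$, $\bar S$, $\rho>0$ and $\varepsilon\in(0,1)$. For all sufficiently large $N$:*

*(a) There is a continuous sell-only rule on $\mathcal R_\rho$ with $s_K(X(K))\ge\frac{1-\varepsilon}{m-1}s^*(K)$ for every $K\in\mathcal R_\rho$.*

*(b) There is a continuous sell-only rule on $\{K:|K|=\rho\}$ with $s_K(X(K))\ge\frac{1-\varepsilon}{4m+4}s^*(K)$ for every such $K$.*

*Proof.* A sell-only strategy $X$ on $N_0$ periods can be slowed down by splitting each column into $\lfloor N/N_0\rfloor$ equal columns and leaving the remaining periods idle. By Lemma 2.1(a), the resulting saving is at least

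$$F_K(X)-\frac{\|A\|_2\|\bar S\|_2^2}{2\lfloor N/N_0\rfloor}. \tag{10}$$

It therefore suffices to construct rules on a fixed number of periods and to estimate $F_K$.

(a) For $z\in\mathcal Z$, put $y_a=\bar S_a(A^{1/2}z)_a$ and $y_0=-\sum_{a=1}^my_a$. Lemma 2.1(c) and (8) give $s^*(K_z)\le4\rho|\mathcal P(y)|$. The real and imaginary parts of $y$ are linearly independent, so the $y_a$ do not lie on one line through the origin. By compactness, $|\mathcal P(y)|$ is bounded away from zero. For the same reason, the $m-1$ numbers $y_0,\dots,y_{m-2}$ never vanish together.

Fix a large integer $n$ and put $\delta=1/n$. Define weights $\beta_0,\dots,\beta_{m-2}$ with sum one, proportional to

$$|y_0|,\quad |y_1|(\delta-|y_0|)_+,\quad\dots,\quad |y_{m-2}|(\delta-|y_0|)_+.$$

Let $\psi_0,\dots,\psi_{n-1}$ be the piecewise linear partition of unity on the circle with nodes $2\pi l/n$. When $\beta_b>0$, define the row-stochastic matrix

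$$V^b_{al}=\eta_a\,\psi_l\big(\arg(y_a/y_b)\big)+\frac{1-\eta_a}n,\qquad \eta_a=\min\{1,|y_a|/\delta\},$$

where the first term is zero if $y_a=0$. The rule executes the blocks $\beta_b\operatorname{diag}(\bar S)V^b$, $b=0,\dots,m-2$, one after another, with a zero block when $\beta_b=0$. It is sell-only, phase-invariant and continuous.

Fix $b$ with $\beta_b>0$. We claim that

$$\operatorname{area}\big((V^b)^Ty\big)\ge|\mathcal P(y)|-O(\delta), \tag{11}$$

uniformly in $z$. Replace each fragment $V^b_{al}y_a$ by

$$\xi_{al}=|y_a|\,\psi_l\big(\arg(y_a/y_b)\big)\,e^{2\pi il/n}\,\frac{y_b}{|y_b|}.$$

This changes the list of fragments by $O(\delta)$ in the $\ell_1$ norm. Both $\operatorname{area}$ and $|\mathcal P(\cdot)|$ are Lipschitz on bounded sets in this norm, uniformly in the length of the list. Merging the parallel entries with the same $l$ does not change the area of $\xi$, and splitting the $y_a$ into fragments does not change $\mathcal P(y)$. It is thus enough to show that $\operatorname{area}(\xi)\ge|\mathcal P(\xi)|-O(\delta)$ when $\xi$ is listed by increasing $l$.

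This list is sorted by direction, starting from the ray through $y_b$. Its closing edge $\xi_0=y_0+O(\delta)$ is within $O(\delta)$ of that ray, because either $b=0$ or $|y_0|<\delta$. To obtain $\mathcal P(\xi)$, move $\xi_0$ past the edges lying in the smaller angle between the ray and $\xi_0$. Each exchange changes the area by at most $|\operatorname{Im}(\bar\xi_0\xi_{al})|=O(\delta)|\xi_{al}|$. This proves (11).

The totals of the blocks are parallel, and $\sum_b\beta_b^2\ge1/(m-1)$. By Lemma 2.1(b), the rule has $F_{K_z}\ge4\rho(|\mathcal P(y)|-O(\delta))/(m-1)$. Choosing $n$ and then $N$ large proves (a).

(b) Put $\gamma=1/(4m+4)$, and let $Y$ be antisymmetric with entries in $[-1,1]$. We construct a row-stochastic matrix $V$, affine in $Y$, with $VJV^T=\gamma Y$. This is a variant of realizing a tournament by dice, e.g., see Akin (2019). On coordinates $0,\dots,2m$, define

$$u_a=\frac14e_{2a-1}+\gamma\sum_{c=0}^me_{2c},\qquad v_a=\frac\gamma2\sum_{c=1}^mY_{ac}\Big(e_{2c-2}-e_{2c}-\frac{2\gamma}{1-\gamma}e_0\Big).$$

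The entries of $u_a$ sum to $1/2$. Since $2\gamma(m-1)/(1-\gamma)<1$, we have $|v_a|\le u_a$ entrywise. Let row $a$ of $V$ be $u_a+v_a$ followed by the reversal of $u_a-v_a$.

Time reversal changes the sign of $J$, so only terms pairing a $u$ with a $v$ survive in $VJV^T$. Explicitly,

$$(VJV^T)_{ab}=D(v_a,u_b)-D(v_b,u_a),\qquad D(v,u)=2\sum_kv(k)\Big(u(k)+2\sum_{l>k}u(l)\Big).$$

We have $D(e_{2c-2}-e_{2c},u_b)=(I_m)_{bc}+4\gamma$ and $D(e_0,u_b)=2(1-\gamma)$. Hence $D(v_a,u_b)=\gamma Y_{ab}/2$, as required.

Now let $Y_{ab}$ be $K_{ab}/\delta$ truncated to $[-1,1]$, and take $X=\operatorname{diag}(\bar S)V$. By (2),

$$F_K(X)\ge\gamma\sum_{a<b}(|K_{ab}|-\delta)\bar S_a\bar S_b.$$

The sum $\sum_{a<b}|K_{ab}|\bar S_a\bar S_b$ is at least $s^*(K)$ and is bounded away from zero on $|K|=\rho$. Choosing $\delta$ small and applying (10) completes the proof. □

## 5 The Trade-off between Sensitivity and Regret

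The preceding results leave open whether the lost saving is large in absolute terms, and whether tiny discontinuities could recover it. We settle both questions for $A=I_m$ and $\bar S=\mathbf 1$, allowing $\mu\ge0$.

For sell-only strategies, let

$$\operatorname{dist}(X,X')=\max_a\frac12\sum_k|X_{ak}-X'_{ak}|\in[0,1].$$

This is the largest fraction of a holding that must be rescheduled to turn $X$ into $X'$. Up to the factor $1/2$, it uses the per-asset error averaged in Tables 1 and 2 of Moazeni et al. (2008). The *jump* of a rule on the ball $\{K:\|K\|_2\le\rho\}$ is

$$\lim_{\delta\to0}\ \sup\{\operatorname{dist}(X(K),X(K')):\ \|K-K'\|_2\le\delta\}.$$

It is zero exactly when the rule is continuous. For $\omega\in[0,1]$, define the minimax regret

$$R(\omega)=\inf\ \sup_{\|K\|_2\le\rho}\Big(\Phi_K(X(K))-\min_{X\text{ sell-only}}\Phi_K(X)\Big),$$

where the infimum is over sell-only rules with jump at most $\omega$. The effective horizon and the effective dimension are

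$$L=\min\Big\{N,\Big\lfloor\frac\rho{\mu\tau\|C\|_2}\Big\rfloor\Big\},\qquad M=\min\{m,L,\rho L\},$$

with $L=N$ when $\mu C=0$. For a sell-only strategy that finishes within $L$ periods, the variance term in $Q$ is at most $\rho m$.

When $\mu=0$, put $\chi=1$. When $\mu>0$ and $C\succ0$, let $\chi$ be the condition number of $C$. In this section, $M$ exceeds a sufficiently large absolute constant, and all constants in $O(\cdot)$ are absolute. We begin by bounding the gain that asymmetry can offer.

**Lemma 5.1.** *Assume $\mu=0$ or $C\succ0$. If $\|K\|_2\le\rho$ and $X$ is sell-only, then*

$$F_K(X)-\tfrac12Q(X)\le\frac{\rho m}\pi\big(\log M+O(\log\log M+\log\chi)\big).$$

*Proof.* Let $Y\ge0$ be an $m\times n$ matrix with $Y\mathbf 1=y$. Let $t_j$ and $f_j$ be the eigenvalues and orthonormal eigenvectors of the $n\times n$ matrix $-iJ$, given by (5). Then

$$F_K(Y)\le\frac\rho2\sum_j|t_j|\,\|Yf_j\|_2^2,\qquad \|Yf_j\|_2^2\le\frac{\|y\|_2^2}n,\qquad \sum_j\|Yf_j\|_2^2=\|Y\|_F^2.$$

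The nonzero eigenvalues occur in opposite pairs, and the $j$th pair has modulus at most $2n/((2j-1)\pi)$, where $2j-1<n$. Taking for $Y$ a permutation matrix and using Lemma 2.1(c) gives $F_K(X)\le\frac{\rho m}\pi(\log m+O(1))$. This settles the case $M=m$.

In general, the terms with $\rho|t_j|\le\frac12$ contribute at most $\frac14\|Y\|_F^2$, and the remaining pairs satisfy $2j-1\le\min\{n,4\rho n/\pi\}$. Hence, for $\rho n\ge1$,

$$F_K(Y)-\tfrac14\|Y\|_F^2\le\frac\rho\pi\|y\|_2^2\big(\log\min\{n,\rho n\}+O(1)\big). \tag{12}$$

This settles the case $M<m$ and $L=N$.

In the remaining case, $M=\min\{L,\rho L\}$ and $\mu\tau\lambda_{\min}(C)\ge\rho/(2L\chi)$. Put $t=\lceil(\chi\log M)^2\rceil$. Divide $X$ into blocks of $n=tL$ periods, adding idle periods if necessary. Block $j\ge0$ sells a vector $y_j\le x_{jn}$, and its interaction with later blocks is $y_j^TKx_{(j+1)n}\le\rho\|x_{jn}\|_2^2$. By Lemma 2.1(b) and (12), for an absolute constant $c>0$,

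$$F_K(X)-\tfrac14\|X\|_F^2\le\frac\rho\pi\big(\log(tM)+c\big)\sum_{j\ge0}\|x_{jn}\|_2^2\le\frac\rho\pi\big(\log(tM)+c\big)\Big(m+\frac1{tL}\sum_{k\ge1}\|x_k\|_2^2\Big).$$

The last step uses the monotonicity of $\|x_k\|_2$. For large $M$ we have $(\log(tM)+c)/(\pi t)\le1/(4\chi)$, so the last sum is absorbed by half of the variance term. Since $\log t=O(\log\log M+\log\chi)$, the lemma follows. □

**Theorem 5.1.** *Let $A=I_m$ and $\bar S=\mathbf 1$. There are absolute constants $c$ and $M_0$ such that, whenever $M\ge M_0$ and $\omega\in[0,1]$,*

$$R(\omega)\ge\frac{\rho m}\pi\Big((1-\omega^2)\log M-c\log\log M\Big). \tag{13}$$

*If, in addition, $\mu=0$ or $C\succ0$, then*

$$R(\omega)\le\frac{\rho m}\pi\Big((1-\omega^2)\log M+c\log\log M+c\log\chi\Big). \tag{14}$$

*For $\omega=0$, the bound (14) is met by the constant rule that trades equal amounts in the first $L$ periods.*

*Proof.* We first prove (14). Let $X^0$ be the constant schedule in the statement, so that $Q(X^0)\le m/(2L)+\rho m\le2\rho m$ and $F_K(X^0)=0$. For each $K$, choose a sell-only minimizer $X^*$, and use $X=(1-\omega)X^0+\omega X^*$. This rule has jump at most $\omega$.

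Expanding (2) gives $F_K(X)=\omega^2F_K(X^*)+\omega(1-\omega)\mathbf 1^TKX^*v$ for a vector $v$ with entries in $[-1,1]$. The last term has modulus at most $\rho m$. By convexity of $Q\ge0$ and the inequality $1-\omega\ge\frac12(1-\omega^2)$,

$$\Phi_K(X)-\Phi_K(X^*)\le(1-\omega^2)\big(F_K(X^*)-\tfrac12Q(X^*)\big)+3\rho m.$$

Lemma 5.1 yields (14).

To prove (13), we arrange the assets in a cycle of groups. A good strategy sells the groups in cyclic order, but the impact matrix does not indicate where to start.

*Step 1: the cyclic matrix.* Put $q=\lceil\log M\rceil$. By Bertrand's postulate, there is an odd prime $p$ with $M/(2q^2)\le p\le M/q^2$. Put $d=q(p-1)$, so that $d\le m/q$. Let $K^0$ be the antisymmetric $p\times p$ circulant with entries $K^0_{gh}=\frac1p\cot\frac{\pi(h-g)}p$ for $g\ne h$. The identity

$$\sum_{r=1}^{p-1}\cot\frac{\pi r}p\,\sin\frac{2\pi jr}p=p-2j,\qquad 0<j<p,$$

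shows that its eigenvalues are $0$ and $i(1-2j/p)$. Hence $\|K^0\|_2\le1$. Moreover,

$$\Lambda:=\sum_{g<h}|K^0_{gh}|=\sum_{1\le r<p/2}\cot\frac{\pi r}p=\frac p\pi\big(\log p+O(1)\big),$$

$$F_{K^0}(I_p)=\sum_{1\le r<p/2}\Big(1-\frac{2r}p\Big)\cot\frac{\pi r}p\ge\Lambda-p.$$

Define $\Delta=\rho m\Lambda/p$. Then $\Delta=\frac{\rho m}\pi(\log M+O(\log\log M))$, and $\Delta/q=O(\rho m)$.

*Step 2: the family of instances.* Let $\Omega$ be the join of $d+1$ copies of $\mathbb Z_p$, which is $(d-1)$-connected. Its points are the divisions of $[0,m]$ into $d+1$ consecutive intervals labelled by $\mathbb Z_p$, with the labels of empty intervals ignored. For such a division, let $E_{ag}$ be the length of the part of $[a-1,a]$ labelled $g$. The $m\times p$ matrix $E$ is row-stochastic and continuous on $\Omega$, and at least $m-d$ of its rows are coordinate vectors. Let $b$ be its largest column sum, and put

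$$K=\frac\rho b\,EK^0E^T.$$

Since $\|E\|_2^2\le b$, we have $\|K\|_2\le\rho$. A cyclic shift of the labels shifts the columns of $E$ and leaves $K$ unchanged.

*Step 3: smoothing the rule.* Consider a sell-only rule with jump at most $\omega$, and fix $\varepsilon>0$. Put $\omega'=\omega+\varepsilon$. Choose $\delta\in(0,\varepsilon]$ such that inputs within $2\delta$ of each other give strategies within distance $\omega'$. Take a finite set of points $K_j$ in the ball and a continuous partition of unity $\beta_j$, with $\beta_j$ supported within distance $\delta$ of $K_j$. Write $X_j=X(K_j)$. Then $\bar X(K)=\sum_j\beta_j(K)X_j$ is a continuous sell-only rule.

Divide $\bar X(K)$ into $q$ consecutive blocks, each selling $m/q$ shares in total, splitting columns proportionally where necessary. The block totals $y_r(K)\in\mathbb R^m$ are continuous. Indeed, the fraction of a nonzero column assigned to a block is continuous, and the contribution of a column tends to zero with that column.

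The map

$$\Omega\to(\mathbf 1^\perp)^q,\qquad \text{division}\mapsto\Big(E^Ty_r(K)-\frac m{pq}\mathbf 1\Big)_{r=1}^q,$$

where $\mathbf 1^\perp\subset\mathbb R^p$, is continuous and equivariant under cyclic shifts. Its target has dimension $d$ and no nonzero fixed vector. By Theorem 2.1 it has a zero. From now on, fix $E$ and $K$ at this zero.

Summing over $r$ shows that all column sums of $E$ equal $m/p$. Thus $Z=\frac pmE^T$ is row-stochastic, and for every matrix $Y$ with $m$ rows,

$$F_K(Y)=\frac{\rho m}p\,F_{K^0}(ZY). \tag{15}$$

*Step 4: the gain of the rule.* Each of the $q$ blocks of $Z\bar X$ has total $\mathbf 1/q$. Lemma 2.1 gives $F_{K^0}(Z\bar X)\le q\Lambda/q^2$, and so $F_K(\bar X)\le\Delta/q$.

Let $u$ and $v$ be real vectors with zero sum and $\ell_1$ norm at most $2\omega'$. The partial sums $U_l$ of $u$ lie in an interval of length $\omega'$, and $u^TJv=\sum_l(U_{l-1}+U_l)v_l$. Subtracting twice the midpoint of that interval from the coefficients gives $|u^TJv|\le2\omega'^2$. This applies to the rows of $Z(X_j-X_{j'})$ whenever $\beta_j(K)\beta_{j'}(K)>0$. By (2) and (15), we then have $F_K(X_j-X_{j'})\le2\omega'^2\Delta$. Since $F_K$ is a quadratic form,

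$$\sum_j\beta_jF_K(X_j)=F_K(\bar X)+\frac12\sum_{j,j'}\beta_j\beta_{j'}F_K(X_j-X_{j'})\le\Big(\frac1q+\omega'^2\Big)\Delta.$$

Hence some $j$ with $\|K_j-K\|_2\le\varepsilon$ satisfies

$$F_K(X_j)\le\omega'^2\Delta+O(\rho m). \tag{16}$$

*Step 5: a better strategy.* Let $X'$ sell the columns of $E$ in order, spreading each evenly over $\lfloor L/p\rfloor$ periods. Since $p\le\min\{L,\rho L\}$, we have $Q(X')\le mp/L+\rho m\le2\rho m$.

By (15), $F_K(X')=\frac{\rho m}pF_{K^0}(G)$, where $G=ZE$ is row-stochastic and $\operatorname{tr}G\ge p(m-d)/m$. Let $\delta_g=2(1-G_{gg})$ be the $\ell_1$ distance between row $g$ of $G$ and row $g$ of $I_p$. Then $\sum_g\delta_g\le2p/q$ and $|(GJG^T-J)_{gh}|\le\delta_g+\delta_h$. Each row of $K^0$ has absolute sum $2\Lambda/p$, so $|F_{K^0}(G)-F_{K^0}(I_p)|\le4\Lambda/q$. Consequently,

$$F_K(X')\ge\Delta-O(\rho m). \tag{17}$$

Replacing $K$ by $K_j$ changes $F$ by at most $m^2\varepsilon$ on sell-only strategies. Using $Q(X_j)\ge0$, (16) and (17), the regret of the original rule at $K_j$ is at least

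$$\Phi_{K_j}(X_j)-\Phi_{K_j}(X')\ge(1-\omega'^2)\Delta-O(\rho m)-2m^2\varepsilon.$$

Letting $\varepsilon\to0$ proves (13). □

For $\mu=0$, the constant rule in Theorem 5.1 is the naive strategy. Thus, as $\min\{m,N,\rho N\}\to\infty$, the naive strategy is asymptotically minimax among all continuous sell-only rules. The regret is large: it is about $\frac2\pi\rho N\log M$ times the naive strategy's own value $\Phi_K=m/(2N)$. To halve it, a rule must asymptotically reschedule a fraction $1/\sqrt2$, or about 71%, of some holding in response to arbitrarily small changes in $K$.

Risk aversion enters the leading term only through the effective horizon $L$ inside the logarithm. In this regime it therefore reduces the regret slowly.

## 6 Concluding Remarks

The Lipschitz continuity established by Moazeni et al. (2008) cannot be extended across the nonconvex region, even if exact optimality is abandoned. For a risk-neutral investor with at least three assets, a continuous rule cannot guarantee any improvement on the naive strategy until the asymmetry exceeds $\rho^*$. It can never guarantee more than a share $1/(m-1)$ of the optimal saving. In the normalized setting of §5, the leading term of the minimax regret decreases with the permitted jump $\omega$ as $1-\omega^2$.

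These are worst-case results. They show that every stable deterministic rule has a bad instance, but not how often a particular estimator produces one. They do not cover randomized rules for which only the distribution of the schedule is required to be stable.

Two questions remain open. For asymmetries of arbitrary rank and long horizons, the best continuous share lies between $1/(4m+4)$ and $1/(m-1)$, and we do not know its value. It would also be useful to find the analogue of $\rho^*$ for positive risk aversion and a general covariance matrix.
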